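# Complementarity, Competition and Teamwork: Classifying Nondegenerate Games by the Complexity of Reasoning about Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of Influence Diagrams separate a game from the beliefs that agents hold about it and about each other. This paper fixes the game, takes the beliefs as input, and determines when an equilibrium can be computed efficiently. We treat all finite simultaneous-move games with at least two states of nature that satisfy an explicit nondegeneracy condition, which holds for almost every game. Under a common prior, an $\varepsilon$-equilibrium can be found in time polynomial in the input and $1/\varepsilon$ if the game has a core (a minimal self-contained subgame) of one of three kinds. These generalize supermodular games, zero-sum games, and teams with at most one adversary. For every other nondegenerate game the problem is PPAD-complete. Without a common prior, it is PPAD-complete unless there is a core of the first kind. We also characterize the nondegenerate games that have a pure equilibrium under all finite belief structures, with and without a common prior.

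## 1. Introduction

An agent that interacts with others often faces the same game many times, while its model of the other agents changes. Networks of Influence Diagrams (NIDs), introduced by Gal and Pfeffer (2008), make this model an explicit object. Mental models are arranged in a network, which may contain cycles and need not come from a common prior. Several of their examples place different networks over one small baseball game.

Using such a model requires solving it. Computing equilibria of Bayesian games is intractable when the utilities are part of the input (Rubinstein, 2018), but this does not tell a designer whether her own game is hard to reason about. Under a common prior, algorithms are known for supermodular, zero-sum and potential games. It is natural to ask whether there are other tractable games, and how much of the tractability is owed to the prior.

This paper answers both questions for nondegenerate simultaneous-move games with at least two states, and any number of agents and actions. The answer is read from the way one agent's change of best response affects the incentives of another. Up to the generalizations defined below, and unless PPAD is solvable in polynomial time, complementarity, competition and teamwork are the only sources of tractability. Complementarity alone survives the removal of the common prior. The hard instances need no irrational agents.

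Section 2 presents games and belief structures. Section 3 states the classification, and Section 4 illustrates it. Section 5 derives it from four propositions, which are proved in the Appendix. Section 6 discusses earlier work, and Section 7 concludes.

## 2. Games and Belief Structures

A *game* $G$ has finitely many agents, a finite set $\Theta$ of at least two states, finite action sets $A_i$, and rational utilities $u_i(a_i,\theta,a_{-i})$. A *conjecture* of agent $i$ is a distribution $\mu$ over $\Theta\times A_{-i}$. We write $u_i(a,\mu)$ for expected utility, and extend all such functions linearly to signed measures.

**Example 2.1.** In the baseball game of Gal and Pfeffer, Alice may steal a base and Bob may pitch out. Suppose that Alice is leading, and that the runner is slow or fast, as in their Example 4.3. Table 1 gives Alice's expected utilities. Bob's are their negatives.

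| | slow, pitch out | slow, idle | fast, pitch out | fast, idle |
|---|---|---|---|---|
| steal | −26 | −4 | 42 | 72 |
| stay | 10 | 0 | 10 | 0 |

Table 1: Alice's utility (Example 2.1)

### 2.1 Belief Structures

A *belief structure* gives each agent a finite set $T_i$ of types and a prior $p_i$ over $\Theta\times\prod_jT_j$, with $p_i(t)>0$ for $t\in T_i$. Priors are explicit tables of rationals. There is a *common prior* if they all coincide. In the language of NIDs, each type $t\in T_i$ is a block, in which the state and the Mod nodes of agent $i$ are distributed as $p_i(\cdot\mid t)$.

A profile $x$ assigns a mixed action $x_t$ to each type, and so induces a conjecture $\mu_t(x)$ for each type. The *regret* of $t$ is $\max_a u_i(a,\mu_t(x))-u_i(x_t,\mu_t(x))$.

**Definition 2.2.** A profile is an *$\varepsilon$-equilibrium* if each agent's expected regret under its own prior is at most $\varepsilon$. The problem $\mathrm{Eq}(G)$ is to find one, given a belief structure and given $1/\varepsilon$ in unary. The problem $\mathrm{CommonEq}(G)$ is its restriction to common priors.

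The game is not part of the input. Both problems are in PPAD, since each type can be treated as a player whose expected utility is an explicit polynomial (Daskalakis, Fabrikant, & Papadimitriou, 2006).

### 2.2 Nondegenerate Games

**Definition 2.3.** A game is *nondegenerate* if the following conditions hold.

- **(N1)** For each $i$ and $a_{-i}$, the vectors $u_i(a,\cdot,a_{-i})\in\mathbb R^\Theta$, for $a\in A_i$, are distinct, and no three are collinear.
- **(N2)** If $a_{-i}$ and $a'_{-i}$ differ in exactly one action, then the vectors $u_i(a,\cdot,a'_{-i})-u_i(a,\cdot,a_{-i})$, for $a\in A_i$, differ from one another in every coordinate, and no three are collinear.
- **(N3)** There are states $\theta_1,\theta_2$ such that, against every Nash equilibrium of the game in state $\theta_1$, each agent has a unique best response in state $\theta_2$.

The first two conditions exclude finitely many proper algebraic sets. Almost every game has finitely many equilibria in state $\theta_1$ (Harsanyi, 1973), and then (N3) holds for almost all utilities in state $\theta_2$. All three conditions are open, so nondegenerate games form an open set of full measure. The conditions allow the agents' utilities to coincide or to sum to zero. Example 2.1 satisfies them, with $\theta_1$ the slow state.

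From now on $G$ is nondegenerate.

## 3. The Classification

### 3.1 Cores and Switches

**Definition 3.1.** A nonempty product $S=\prod_iS_i$ of action sets is *closed* if, for each $i$, every conjecture on $\Theta\times S_{-i}$ has a best response in $S_i$. A *core* is a minimal closed set.

An $\varepsilon$-equilibrium of the game restricted to a core is an $\varepsilon$-equilibrium of $G$. One easy core is therefore enough to make $G$ easy.

**Definition 3.2.** Fix a core $S$. A *switch* of agent $i$ is an ordered pair $e=(a,b)$ of distinct actions that are the only best responses in $S_i$ to some conjecture with support $\Theta\times S_{-i}$. Its *reverse* is $\bar e=(b,a)$, and its *gain* is $g_e=u_i(b,\cdot)-u_i(a,\cdot)$. If $f$ is a switch of an agent $j\neq i$, and $z\in\Theta\times S_{-ij}$ is a *context*, the *effect* of $e$ on $f$ is
$$c(e,f,z)=g_f(b,z)-g_f(a,z).$$

The effect measures how much more attractive $f$ becomes when agent $i$ makes the switch $e$. It is nonzero by (N2), and it changes sign when either switch is reversed.

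### 3.2 Three Kinds of Cores

**Definition 3.3.** In the following conditions, $e$ and $f$ range over switches of different agents, $z$ ranges over contexts, and weights satisfy $\lambda_e=\lambda_{\bar e}$. A core is

1. *complementary* if one direction of each switch can be designated *upward* so that $c(e,f,z)>0$ for all upward $e,f$;
2. *competitive* if there are positive weights with $\lambda_f\,c(e,f,z)=-\lambda_e\,c(f,e,z)$;
3. a *team* if there are nonzero weights with $\lambda_f\,c(e,f,z)=\lambda_e\,c(f,e,z)$, and at most one agent has switches of negative weight.

A team with positive weights is *cooperative*.

Weights may be taken to be rational. A core in which at most one agent has switches is trivially complementary.

**Theorem 3.4.** *Let $G$ be nondegenerate. If some core is complementary, competitive or a team, then $\mathrm{CommonEq}(G)$ is solvable in polynomial time. Otherwise it is PPAD-complete.*

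**Theorem 3.5.** *Let $G$ be nondegenerate. If some core is complementary, then every belief structure has an exact pure equilibrium, computable in polynomial time. Otherwise $\mathrm{Eq}(G)$ is PPAD-complete.*

The same analysis settles a question that does not involve computation.

**Theorem 3.6.** *A nondegenerate game has a pure equilibrium under every belief structure if and only if some core is complementary. It has one under every belief structure with a common prior if and only if some core is complementary or cooperative.*

## 4. Examples

### 4.1 Conflicting Priors

In Example 2.1, stealing is dominant with a fast runner and staying is dominant with a slow one. Bob should pitch out exactly when Alice steals. The only core is thus the whole game. The effect of pitching out on stealing is $-32$ in the slow state and $-40$ in the fast state. The effects in the other direction are $32$ and $40$. The core is competitive and is not complementary. Reasoning about this game is therefore easy under a common prior, and PPAD-complete when priors may conflict.

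The benefit of the prior is fragile. If one of Bob's eight utilities is changed by a sufficiently small nonzero amount, the ratio of the two effects depends on the state. The game is then PPAD-complete even under a common prior. For almost every game, all such ratios depend on the state, and Theorems 3.4 and 3.5 draw the same line.

### 4.2 Complementarity without Supermodularity

Every core of a game that is supermodular under some linear ordering of the actions is complementary. The converse fails.

**Example 4.1.** Two agents choose from $\{0,1,2,3\}$, the state is $0$ or $1$, and
$$u_i=-100(a_i-3\theta)^2+(a_1\bmod 2)(a_2\bmod 2),$$
plus a small perturbation that ensures nondegeneracy. The only core is the whole game, and switches join consecutive actions. Directing them from even to odd shows that the core is complementary.

The perturbation can give the interaction between the pairs $(0,2)$ and $(0,2)$ opposite signs in the two states. No linear ordering then makes the game supermodular. The order defined by the upward switches, $0<1>2<3$, has neither a least nor a greatest element, so the usual monotone iteration has no starting point.

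### 4.3 Alliances

Suppose that every agent has at least two actions, each strictly dominant in some state. The agents form two alliances. Allies share a utility, and the two utilities sum to zero. If one alliance has a single member, the game is a team with weights $\pm1$, and $\mathrm{CommonEq}(G)$ is easy.

If both alliances have at least two members, it is PPAD-complete. Effects between rivals exclude complementarity, and effects between allies exclude competition. Team weights would have to be negative on an entire alliance.

## 5. Algorithms and Reductions

### 5.1 Algorithms

**Proposition 5.1.** *Within a complementary core, every belief structure has a pure equilibrium, computable in polynomial time.*

The algorithm makes every type suspect that it faces automata. The automata alternate between a high and a low action, while the suspicion decays geometrically. Each alternation moves all best responses in one direction, so an equilibrium can be carried from one round to the next.

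**Proposition 5.2.** *Within a competitive core or a team, an $\varepsilon$-equilibrium under a common prior is computable in time polynomial in the input and $1/\varepsilon$. Within a cooperative core, a pure equilibrium exists under every common prior.*

### 5.2 Reductions

**Definition 5.3.** A *threshold network* over a core $S$ has nodes, links and a tolerance $\gamma\in(0,1]$. Each node $v$ carries a switch $e_v$ and an offset $h_v$. Each link joins nodes of different agents, and carries a weight $w>0$ and a distribution $\zeta$ over contexts. All numbers are rational. For values $x_v\in[0,1]$, the *field* at $v$ is
$$H_v(x)=h_v+\sum_{\text{links }v'v}w\,c(e_{v'},e_v,\zeta)\,x_{v'} .$$
In a *two-way* network each link counts at both ends. In a *one-way* network links are directed, and count only at their heads. A *solution* has $x_v=1$ whenever $H_v(x)>\gamma$, and $x_v=0$ whenever $H_v(x)<-\gamma$.

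Let $W$ be one plus the sum of all weights and absolute offsets. We count $W/\gamma$, in unary, as part of the size of a network.

**Proposition 5.4.** *Given a network over each core, one can construct in polynomial time an instance of $\mathrm{Eq}(G)$ such that every $\varepsilon$-equilibrium yields, in polynomial time, a solution of one of the networks. A pure equilibrium yields a 0/1 solution. If the networks are two-way, the instance has a common prior.*

**Proposition 5.5.** *Let $S$ be a core that is not complementary.*

*(a) Solving one-way networks over $S$ is PPAD-hard, and one of them has no 0/1 solution.*

*(b) If $S$ is neither competitive nor a team, solving two-way networks over $S$ is PPAD-hard.*

*(c) If $S$ is not cooperative, some two-way network over $S$ has no 0/1 solution.*

The obstacle in (b) is that under a common prior, a type that attends to another is attended to in return. Signals leak backward unless the probabilities decrease along the network, and they cannot decrease all the way around a cycle. We show that any imbalance between forward and backward effects can be amplified to overcome this. When there is no imbalance, we embed a contest between two teams.

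The theorems follow. Propositions 5.1 and 5.2 give the positive statements. For hardness, we reduce a single instance of a PPAD-complete problem to a network over each core by Proposition 5.5, and apply Proposition 5.4. A solution of any one of the networks solves the instance. For nonexistence of pure equilibria, we use the networks with no 0/1 solution.

## 6. Relationship with Earlier Work

Classifying problems by a fixed template, and reducing the template to a core, are ideas from constraint satisfaction (Schaefer, 1978; Feder & Vardi, 1998). For Bayesian games with utilities in the input, Conitzer and Sandholm (2008) prove that deciding the existence of a pure equilibrium is NP-hard, and Rubinstein (2018) proves PPAD-hardness of approximation. Hardness is also known for first-price auctions with subjective priors (Filos-Ratsikas et al., 2021) and with correlated priors (Chen et al., 2026). These results exhibit hard families, whereas ours decide the question for each nondegenerate game.

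The tractable classes have well-known ancestors. Pure equilibria of supermodular Bayesian games are studied by Van Zandt and Vives (2007). Che, Kim and Kojima (2019) weaken the lattice assumption for complementarities, but retain extremal elements. The decaying oscillation in our algorithm resembles the demagnetization heuristic of Zaránd et al. (2002). Our algorithm for competitive cores uses no-regret averaging, as Cai and Daskalakis (2011) do for zero-sum polymatrix games. Teams extend potential games (Monderer & Shapley, 1996) and adversarial team games, for which Anagnostides et al. (2023) give a gradient method. In our teams, one agent may be an ally on some switches and an adversary on others.

Weights on adjacent best responses appear in the best-response equivalence of Morris and Ui (2004). Closed sets adapt the preparations of Voorneveld (2004). The role of negative feedback parallels its role in discrete dynamical systems (Richard, 2010), and one-way networks resemble the threshold games of Papadimitriou and Peng (2021).

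Our reductions start from two results stated in the Appendix, due to Deligkas et al. (2022) and to Anagnostides et al. (2026). The second, a recent preprint, is needed only for a set of games of measure zero in Theorem 3.4.

## 7. Conclusion

We have classified the nondegenerate games by the cost of reasoning about explicitly given beliefs. There are three tractable kinds of core under a common prior, and one without it. The classification of degenerate games remains open, as does the complexity of exact equilibria for competitive cores and teams. It would also be interesting to treat NIDs in which an agent's choice of model depends on its earlier decisions.

## Appendix A

Utilities are scaled to $[0,1]$. Constants may depend on $G$.

### A.1 Paths of Switches

In Sections A.1–A.3 we work within a core $S$. We write $\Delta$ for the simplex of conjectures on $\Theta\times S_{-i}$.

**Lemma A.1.** *Every $a\in S_i$ is the unique best response on a nonempty open subset of $\Delta$. If $a$ is a best response to $\mu$ and $a'$ to $\mu'$, there is a path of switches from $a$ to $a'$, each satisfying $g_e(\mu)\le0\le g_e(\mu')$.*

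*Proof.* By (N1), two actions tie on at most a hyperplane, and three tie on at most a flat of codimension two. Conjectures without ties are thus dense. If $a$ were never a unique best response, deleting it would leave a closed set, contrary to minimality. So the set $R_a$ of interior conjectures at which $a$ is the unique best response is nonempty, open and convex. Its closure contains every conjecture at which $a$ is optimal.

Choose tie-free points of $R_a$ and $R_{a'}$, close to $\mu$ and $\mu'$, such that the segment between them avoids triple ties. Along this segment the best response changes by switches. The gain of each of these switches is negative at the start and positive at the end. Now let the endpoints converge to $\mu$ and $\mu'$. One of the finitely many possible paths occurs infinitely often, and it is as required. $\square$

In particular, the switches of agent $i$ connect $S_i$.

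### A.2 Proof of Proposition 5.1

An agent without switches has a single action. If at most one agent has switches, its types simply play best responses. Assume that at least two do.

For each agent $i$, choose an upward switch $(a,b)$ of another agent and a context $z$. Let $\nu^-$ and $\nu^+$ be the point conjectures $(a,z)$ and $(b,z)$. There is a constant $\kappa>0$ with $g_f(\nu^+)-g_f(\nu^-)\ge\kappa$ for every upward switch $f$ of $i$. Upward switches thus strictly increase $u_i(\cdot,\nu^+-\nu^-)$, and so they generate a partial order on $S_i$.

Let $\mathrm{br}$ select a best response by a fixed rule. We have
$$g_f(\mu')>g_f(\mu)\text{ for all upward } f\quad\Longrightarrow\quad \mathrm{br}(\mu)\le \mathrm{br}(\mu'),\tag{1}$$
because the path of Lemma A.1 cannot contain a downward switch.

Choose a rational $\rho<1$ with $\rho\kappa>2(1-\rho)$. Let $\nu_k$ be $\nu^+$ for even $k$ and $\nu^-$ for odd $k$. Define maps on pure profiles by
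$$F_k(x)_t=\mathrm{br}\big(\rho^k\nu_k+(1-\rho^k)\mu_t(x)\big).$$
When one type makes an upward switch, the argument of $\mathrm{br}$ either stays the same or changes so that every upward gain increases. By (1), each $F_k$ is monotone.

Passing from $k$ to $k+1$ changes an upward gain $g_f$ at this argument by
$$\rho^{k+1}\big(g_f(\nu_{k+1})-g_f(\nu_k)\big)+\rho^k(1-\rho)\big(g_f(\mu_t(x))-g_f(\nu_k)\big).$$
The first term has magnitude at least $\rho^{k+1}\kappa$, and the second at most $2\rho^k(1-\rho)$. The first therefore determines the sign. By (1), $F_{k+1}\ge F_k$ everywhere for odd $k$, and $F_{k+1}\le F_k$ everywhere for even $k$.

The map $F_0$ is constant, so it has a fixed point. Iterating $F_{k+1}$ from a fixed point of $F_k$ gives a monotone sequence, which reaches a fixed point within $\sum_i|T_i||S_i|$ steps.

At a fixed point of $F_k$, with $k\ge1$, every regret is at most $\rho^k/(1-\rho^k)$. Regrets under pure profiles are rationals of polynomial length. After polynomially many rounds they are all zero. $\square$

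### A.3 Proof of Proposition 5.2

By Proposition 5.1, we may assume that at least two agents have switches.

**Lemma A.2.** *In a competitive core or a team, there are functions $\tilde u_i$ such that $\tilde u_i(b,\cdot)-\tilde u_i(a,\cdot)=\lambda_eg_e$ for every switch $e=(a,b)$ of agent $i$.*

*Proof.* We must show that $\sum_e\lambda_eg_e=0$ along every closed walk of switches of $i$. Since the regions $R_a$ are convex, the walk is traced by a closed polygon in the interior of $\Delta$. Contract this polygon in general position with respect to the tie hyperplanes. The sum can change only when the polygon passes through a flat of codimension two. It therefore suffices to consider a small loop around a generic point of such a flat.

If the loop meets at most two actions, its terms cancel. Otherwise it meets three distinct actions $a,b,b'$. All its gains vanish on the flat. By (N1), the two-dimensional space of linear functions vanishing there is spanned by $g=u_i(b,\cdot)-u_i(a,\cdot)$ and $g'=u_i(b',\cdot)-u_i(a,\cdot)$. Hence $\sum_e\lambda_eg_e=sg+s'g'$ for some $s,s'$.

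Take the difference of both sides along a switch $f$ of another agent. In every context the left side gives
$$\sum_e\lambda_ec(f,e,z)=\pm\lambda_f\sum_ec(e,f,z)=0,$$
since the last sum telescopes. By (N2), the differences of $g$ and $g'$ along $f$ are linearly independent. So $s=s'=0$. $\square$

Suppose that all weights of agent $i$ are positive. By Lemma A.1, any action is joined to a best response to $\mu$ by switches with $g_e(\mu)\ge0$. Summing along this path gives
$$\text{regret under }\tilde u_i\ \ge\ (\min_e\lambda_e)\cdot\text{regret under }u_i.\tag{2}$$

The mixed differences of $\tilde u_i$ and $\tilde u_j$ along switches $e$ of $i$ and $f$ of $j$ are $\lambda_ec(f,e,z)$ and $\lambda_fc(e,f,z)$. They are opposite in a competitive core and equal in a team. Since switches connect each action set, the same holds along arbitrary pairs of actions.

Let $p$ be the common prior. The two gradient methods below tolerate rounding of their iterates to polynomially many bits.

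**Competitive cores.** Let $D(x)_t=p(t)\,\tilde u_i(\cdot,\mu_t(x))$ for $t\in T_i$. On differences of profiles, the quadratic form of the Jacobian of $D$ vanishes, because the terms for $(i,j)$ and $(j,i)$ cancel. Hence $\langle D(y)-D(x),y-x\rangle=0$ for all profiles $x,y$.

Run online gradient ascent on the linear rewards $D(x^k)$, and let $\bar x$ be the average of $x^1,\dots,x^K$. For every $y$,
$$\langle D(\bar x),y-\bar x\rangle=\frac1K\sum_k\langle D(y),y-x^k\rangle=\frac1K\sum_k\langle D(x^k),y-x^k\rangle .$$
The right side is at most a polynomial in the input size divided by $\sqrt K$ (Zinkevich, 2003). The maximum of the left side is the sum of the agents' expected regrets under $\tilde u$. By (2), polynomially many steps suffice.

**Teams.** Equality of mixed differences implies that $\tilde u$ has an exact potential $\Phi$ in each state (Monderer & Shapley, 1996). That is, $\Phi-\tilde u_i$ does not depend on $a_i$. If all weights are positive, a pure profile that maximizes the expectation of $\Phi$ is an equilibrium, by (2).

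In general, let agent 1 own all the negative weights. For a conjecture $\mu$ of agent 1, put $\varphi(\mu)=\Phi(\mathrm{br}(\mu),\mu)$, where $\mathrm{br}$ uses the true utility $u_1$. Where the best response changes by a switch $e$, the two expressions for $\varphi$ differ by $\lambda_eg_e(\mu)=0$. So $\varphi$ is continuous and piecewise linear along generic segments, whatever the signs of the weights.

Let $\xi$ be uniform on $\Delta$, let $\eta=\varepsilon/2$, and write $\mu^\xi=(1-\eta)\mu+\eta\xi$. Define
$$\bar\varphi(\mu)=\frac{E[\varphi(\mu^\xi)]}{1-\eta},\qquad y_a(\mu)=\Pr[\mathrm{br}(\mu^\xi)=a].$$
The mixed action $y(\mu)$ has regret at most $\eta/(1-\eta)\le\varepsilon$ at $\mu$. Each $y_a(\mu)$ is the relative volume of a polytope in fixed dimension, whose facets move at rate $O(1/\eta)$ with $\mu$. It is therefore computable in polynomial time and $O(1/\eta)$-Lipschitz.

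For any $\mu,\mu'$, the segment from $\mu^\xi$ to $\mu'^\xi$ is generic for almost every $\xi$. Integrating along it and averaging shows that the derivative of $\bar\varphi$ in direction $h$ is $\sum_ay_a(\mu)\Phi(a,h)$.

Let each $t\in T_1$ play $y(\mu_t(x))$, and consider the following function of the other agents' strategies:
$$V(x)=\sum_{t\in T_1}p(t)\,\bar\varphi(\mu_t(x)).$$
By the chain rule, its derivative in the strategy of another type $t'$, along its simplex, is $p(t')\,\Phi(\cdot,\mu_{t'}(x))$.

The function $V$ is bounded, and its gradient has a polynomial Lipschitz constant. Projected gradient ascent therefore finds, in polynomially many steps, a point with $\max_{x'}\langle\nabla V(x),x'-x\rangle\le\varepsilon\min_e|\lambda_e|$. This maximum is the sum of the other agents' expected regrets under $\tilde u$. By (2), the profile is an $\varepsilon$-equilibrium. $\square$

### A.4 Proof of Proposition 5.4

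We describe the prior as a sum of measures, to be normalized at the end. Let $W$ be the largest of the bounds of the given networks, and $\gamma$ the smallest tolerance.

**Anchors.** We first create types that play known actions. Each agent has types $s_i$ and $r_i$. At level 0, place unit mass on $(\theta_1,s_1,s_2,\dots)$. At level 1, place unit mass on $(\theta_2,r_i,s_{-i})$ for each $i$.

For every pure action profile $b$, separately, do the following. Start with $B_i=\{b_i\}$, and call $r_i$ the *anchor* of $b_i$. Suppose that some rational conjecture on $\Theta\times B_{-i}$ has a unique best response $a\notin B_i$. Add $a$ to $B_i$, and create a new type as its anchor. At a new level, place unit mass on this type together with the conjecture, replacing actions by their anchors. Repeat while possible.

The final set $B$ is closed, because tie-free rational conjectures are dense by (N1). Choose a core $S\subseteq B$, and attach a copy of its network to these anchors as follows.

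**Nodes.** For a switch $e=(a,a')$ of agent $i$ in $S$, fix a rational conjecture $\nu_e$ as in Definition 3.2. No third action of $A_i$ is optimal at $\nu_e$. Otherwise, by closedness, its utility would be at most the larger utility of $a$ and $a'$ at all nearby conjectures on $\Theta\times S_{-i}$, with equality at $\nu_e$. Its advantage over $a$ would then be a multiple of $g_e$ on these conjectures, contrary to (N1). So there is a constant $r>0$ such that, within distance $r$ of $\nu_e$, every third action has regret at least $r$.

Each node $v$ becomes a type. Each link $v'v$ places mass $w\zeta(z)$ on $(z,v',v)$, with anchors for the actions in $z$. In addition, $v$ receives a measure $m_v$ over states and anchors. It is $M\nu_{e_v}$ plus a point mass, chosen so that
$$g_{e_v}(m_v)+\sum_{\text{links }v'v}w\,g_{e_v}(a_{v'},\zeta)=h_v,$$
where $a_{v'}$ is the first action of $e_{v'}$. Since $g_{e_v}$ takes both signs, a point mass of size $O(W)$ suffices.

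Take $M$ to be a large constant multiple of $W$. If the anchors play their actions, the conjecture of $v$ is within $r/2$ of $\nu_{e_v}$, whatever its neighbors do. Suppose also that each neighbor $v'$ plays its second action with probability $x_{v'}$, and its first otherwise. Then the gain of $v$ is $H_v(x)$ divided by the total mass of $v$, which is $\Theta(W)$.

Scale each network to unit mass and place it at a final level. Multiply level $d$ by $\omega^d$, for a small constant $\omega$. The number of levels is constant. Thus the belief of each $s_i$, $r_i$ and anchor is within $O(\omega)$ of the one specified at its own level, and every type has at least inverse-polynomial probability. For two-way networks this measure is the common prior. For one-way networks, the mass of a link is included only in the prior of the agent at its head.

**Decoding.** Let $\delta$ be a small constant multiple of $\gamma/W$. Choose an inverse-polynomial $\varepsilon$ so that, in an $\varepsilon$-equilibrium, every type has regret at most $\delta^2$.

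The types $s_i$ play an $O(\omega+\delta^2)$-equilibrium of state $\theta_1$. By (N3) and compactness, each agent then has an action $b_i$ that beats all others by a constant margin in state $\theta_2$. So $r_i$ plays $b_i$ with probability $1-O(\delta^2)$. By induction on levels, every anchor built for this profile $b$ plays its action with probability $1-O(\delta^2)$.

Consider the network attached to $b$. Its nodes play third actions with probability at most $\delta^2/r$. Let $x_v$ be the probability of the second action, rounded to 0 or 1 if it is within $\delta$ of either. The unnormalized gain of $v$ differs from $H_v(x)$ by $O(W\delta)<\gamma/2$.

If $H_v(x)>\gamma$, every action but the second has regret $\Omega(\gamma/W)$. These actions have total probability $O(\delta^2W/\gamma)\le\delta$, so $x_v=1$. The case $H_v(x)<-\gamma$ is symmetric. Thus $x$ is a solution, and it is 0/1 if the equilibrium is pure. $\square$

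### A.5 Proof of Proposition 5.5

We use two known results.

**Pure-Circuit** (Deligkas et al., 2022, Corollary 2.3). Variables take values in $\{0,1,\bot\}$. A NOT gate negates an input in $\{0,1\}$. A NOR gate outputs 1 if both inputs are 0, and 0 if either input is 1. A PURIFY gate has two outputs, at least one of which is in $\{0,1\}$, and both equal the input if it is in $\{0,1\}$. Satisfying all gates is PPAD-hard, even when each variable is the output of exactly one gate and the input of exactly one gate.

**Two teams** (Anagnostides et al., 2026). Four players choose mixed actions. An objective $F$ is a sum of bilinear terms between pairs of players, with coefficients in $[-1,1]$. Two players maximize $F$ and two minimize it. Finding an approximate Nash equilibrium with inverse-polynomial precision is PPAD-hard.

Since $S$ is not complementary, at least two agents have switches.

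**Step 1: a switch that reverses itself.** Write $e\to f$ if $c(e,f,z)>0$ for some $z$. Then $e\to f$ implies $\bar e\to\bar f$. Since effects are nonzero, any switch reaches any other switch or its reverse.

Let $U$ be the set of switches reachable from some $e_0$. If $U$ contained only one direction of each switch, it would witness complementarity. So $U$ contains some $f$ and $\bar f$, and one of these reaches $\bar e_0$. We obtain a chain $e_0\to e_1\to\dots\to e_m=\bar e_0$, with $m\ge2$.

**Step 2: one-way networks.** An *inverter* with threshold $\tau$ has one or two inputs in $[0,1]$. It outputs 0 if their sum exceeds $\tau+1/8$, and 1 if their sum is below $\tau-1/8$. Read fractional values as $\bot$. NOT and NOR are inverters with $\tau=1/2$. PURIFY consists of inverters with thresholds $1/3$ and $2/3$, each followed by NOT. Solving systems of inverters, with each variable read at most twice, is thus PPAD-hard. A cycle of three NOT gates has no 0/1 solution.

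Represent each variable by a node with switch $e_0$. An inverter is a line of nodes $v_1,\dots,v_m$ with switches $e_1,\dots,e_m$, with the inputs linked to $v_1$. Links into $v_k$ have weight $w_k$ and forward effect $\alpha_k>0$. Choose offsets so that the fields are
$$H_{v_1}=w_1\alpha_1\Big(\sum\text{inputs}-\tau\Big),\qquad H_{v_k}=w_k\alpha_k\big(x_{v_{k-1}}-\tfrac12\big).\tag{3}$$
Up to offsets, a node with switch $\bar e_0$ and value $x$ is a node with switch $e_0$ and value $1-x$. We take $v_m$, read in this way, as the output. With unit weights and a small constant tolerance, the line is an inverter. This proves (a).

**Step 3: imbalance.** Consider closed walks on undirected switches in which consecutive switches belong to different agents. Each step carries a rational distribution $\zeta$ at which both effects are nonzero. The *amplification* of a walk is the product of $|c(e,f,\zeta)/c(f,e,\zeta)|$ over its steps from $e$ to $f$.

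Suppose that some closed walk has amplification different from 1. Reversing it if necessary, we have amplification $\Gamma>1$. Adding a path traversed in both directions, we may assume that it passes through $e_0$. Let $\ell$ be its length.

Extend the chain of Step 1 by an even number of traversals of this walk, directing each switch so that the forward effect is positive. The extended chain, of length $L$, again ends in $\bar e_0$. Build inverters from it with two-way links, and let $\beta_k>0$ be the magnitude of the backward effect of link $k$.

With centered offsets, backward effects change (3) at $v_k$ by at most $w_{k+1}\beta_{k+1}/2$ for $k<L$. At $v_L$, which is read at most twice, the change is at most $w_1\beta_1$. The line is therefore an inverter, for a small constant tolerance, provided that
$$4w_2\beta_2<w_1\alpha_1,\qquad w_{k+1}\beta_{k+1}<w_k\alpha_k\quad(2\le k<L),\qquad 2w_1\beta_1<w_L\alpha_L .$$

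Choose a rational $\rho<1$ with $\rho^\ell\Gamma>1$. Set $w_1=1$, $w_2=\alpha_1/(5\beta_2)$, and $w_{k+1}=\rho w_k\alpha_k/\beta_{k+1}$ for $k\ge2$. The first two conditions hold, and
$$w_L\alpha_L=\frac{\alpha_1}{5}\,\rho^{L-2}\prod_{k=2}^L\frac{\alpha_k}{\beta_k}.$$
Each traversal multiplies this quantity by $\rho^\ell\Gamma$. A constant number of traversals gives the third condition. This proves (b) and (c) in this case.

**Step 4: balance.** Suppose now that every closed walk has amplification 1. Walks of length two show that $|c(e,f,\zeta)/c(f,e,\zeta)|$ does not depend on $\zeta$. By continuity, mixing a little of a context $z'$ into a context $z$ leaves the signed ratio unchanged. By linearity, the signed ratios at $z$ and $z'$ are equal.

Since the absolute ratios multiply to 1 around closed walks, there are weights $\lambda_e>0$ and signs $\sigma_{ef}=\sigma_{fe}$ with
$$\lambda_f\,c(e,f,z)=\sigma_{ef}\,\lambda_e\,c(f,e,z)\quad\text{for all }z.$$

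If $S$ is not cooperative, some pair has a negative sign. Two nodes with these switches and centered offsets play matching pennies, and have no 0/1 solution for small tolerance. This completes (c).

Assume that $S$ is neither competitive nor a team. We claim that there is a walk $f_0,\dots,f_5$ whose steps have signs $+,-,-,-,+$. Let $P$ be the set of switches that occur in a positive pair. It is nonempty, as $S$ is not competitive.

If a negative pair lies within $P$, traverse it three times and add a positive step at each end. Otherwise, a pair is positive exactly when it lies within $P$. If the switches outside $P$ belonged to at most one agent, negating their weights would make $S$ a team. So there are $f_2,f_3\notin P$ of different agents. Take any positive pair. Name its members $f_0,f_1$ so that $f_1$ and $f_2$ have different owners. Name them again $f_4,f_5$ so that $f_4$ and $f_3$ have different owners. This proves the claim.

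**Step 5: a common objective.** Consider networks with six kinds of nodes. Kind $k$ carries $f_k$ or its reverse, and links join consecutive kinds in fixed contexts. Let $\kappa_0=1$, and let $\kappa_{k+1}/\kappa_k$ be the signed ratio of the forward effect to the backward effect in step $k$.

The field at a node $v$ of kind $k$ is then $\kappa_k\,\partial\Psi/\partial x_v$ for a single function $\Psi$. This function has arbitrary linear terms, and one bilinear term of arbitrary magnitude for each link. Kinds 0, 1 and 3 maximize $\Psi$, while kinds 2, 4 and 5 minimize it.

Reversing the switch of a node changes the signs of its bilinear terms. Direct $f_2,f_3,f_4$ so that the terms between kinds 1–2, 2–3 and 3–4 have signs $+,-,+$. A node linked to only one kind can be directed separately, to give either sign.

Call a point *$\delta$-stable* for an objective if each variable whose partial derivative exceeds $\delta$ in magnitude is at the endpoint of $[0,1]$ that it prefers. With tolerance $\delta\min_k|\kappa_k|$, solutions of the network are $\delta$-stable for $\Psi$.

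**Step 6: embedding two teams.** Take a two-team instance $F$. Adding constants, we may assume that all coefficients between opposing players lie in $[1,3]$. Let each probability range independently over $[0,1]$, and let $J$ be a polynomial bound on the partial derivatives of $F$ there. For each player, whose coordinates sum to $s$, add $-M(s-1)^2/2$ if it maximizes, and $M(s-1)^2/2$ if it minimizes. Call the result $F'$.

At a $\delta'$-stable point of $F'$ we have $|s-1|\le(J+\delta')/M$. A larger sum would force all of the player's coordinates to 0, and a smaller sum would force them all to 1. If an action with a positive coordinate is more than $2\delta'$ worse than the best action, then the best action has coordinate 1, and the others total at most $(J+\delta')/M$. Normalizing thus gives an $O(\delta'+J/M)$-equilibrium. It suffices to find a $\delta'$-stable point of $F'$, for polynomial $M$ and $1/\delta'$.

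Use nodes of kind 1 for the maximizing coordinates, and of kind 4 for the minimizing ones. Since $2x_1x_2=(x_1+x_2)^2-x_1^2-x_2^2$, the function $F'$ is a sum of an affine function and polynomially many terms of the following two forms.

*Squares $\pm ds^2/2$,* where $d>0$ and $s$ is a sum of $R$ coordinates of one kind. Add $K$ new nodes with values $q_1,\dots,q_K$, and put into $\Psi$ the term
$$\pm\frac{dR}{K}\sum_{j=1}^K q_j\Big(s-\frac{jR}{K}\Big).$$
The new nodes are maximizers for the plus sign and minimizers for the minus sign. Kinds 1 and 4 each have a neighboring kind of both sorts.

At a $\delta$-stable point, $q_j$ indicates whether $s>jR/K$, unless $|s-jR/K|\le\delta K/(dR)$. The derivative of the term in $s$ is therefore within $dR/K+\delta K$ of $\pm ds$.

*Products $dxy/3$,* where $x$ has kind 1, $y$ has kind 4, and $3\le d\le9$. Add a minimizer $y'$ of kind 2 and a maximizer $x'$ of kind 3, and put into $\Psi$ the term
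$$d\,(xy'-3x'y'+x'y+x'+y')-d(x+y)/3 .$$
Its derivatives in $y'$ and $x'$ are $D_1=d(x+1-3x')$ and $D_2=d(y+1-3y')$.

Consider a $\delta$-stable point, with $\delta<1$. If $D_1>\delta$, then $y'=0$, so $x'=1$ and $D_1<0$. If $D_1<-\delta$, then $y'=1$, so $x'=0$ and $D_1>0$. Both are contradictions, so $|D_1|\le\delta$. It follows that $x'$ is interior, and hence $|D_2|\le\delta$. The derivatives of the term in $x$ and $y$ are then within $\delta$ of $dy/3$ and $dx/3$.

Choose $K$ polynomially large, and then $\delta$ polynomially small. At every $\delta$-stable point of $\Psi$, the derivatives of $\Psi$ and $F'$ in the original coordinates differ by at most $\delta'/2$. With $\delta\le\delta'/2$, these coordinates are $\delta'$-stable for $F'$. All weights and offsets are polynomially bounded. This completes (b). $\square$
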